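# Tight conditional bounds for learning the delay guards of a fixed automaton

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adding delay guards to a given automaton so that it fits a timed sample is NP-complete. We determine how the difficulty depends on the number $k$ of guard boundaries to be found. For a fixed automaton, time $O(N^k\log N)$ suffices on samples of size $N$. Under the strong exponential time hypothesis (SETH), this exponent is optimal for every $k\ge2$, already with three states. Our main result is that the exponent survives a large relaxation of the task. Under randomized SETH, a fixed four-state automaton with $k$ unknown boundaries cannot be learned, distribution-free, to accuracy 51% in time $O(L^{k-\varepsilon})$ from strings of length $L$. This holds even if the learner may output a deterministic delay automaton of any size. We also prove that guard learning is W[SAT]-complete in $k$ for every fixed number $q\ge6$ of states.

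## 1. Introduction

The discrete structure of a real-time system is often small and well documented, while its timeouts are known only through observations. A simple model for such a system is the delay automaton (DA), whose moves depend on the current event and on the time since the previous one. Verwer, de Weerdt and Witteveen (2006; 2012) proved that finding the guards of a DA is NP-complete even when its states and transitions are given.

Their reduction starts from the identification of deterministic finite automata (DFAs) and gives all events the same delay. Its instances are hard only because the automaton grows with the input. For a fixed automaton they can be solved in linear time. This leaves open the following question: *How long does it take to learn $k$ unknown time constants of a fixed automaton, and does it help to accept a larger or less accurate model?*

We show that the exponent of exhaustive search is optimal, subject to standard hypotheses.

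- **Exact learning.** Time $O(N^k\log N)$ suffices. Under SETH, time $O(N^{k-\varepsilon})$ does not, for a three-state automaton and any $k\ge2$. For each fixed number $q\ge6$ of states the problem is W[SAT]-complete.
- **Weak learning.** From random strings of length $L$, time $O(L^k\log^{k+1}L)$ suffices for any constant accuracy below 1. Under randomized SETH, time $O(L^{k-\varepsilon})$ does not suffice for a four-state automaton, even to beat guessing by a constant using an arbitrary DA.
- **Approximation.** Under randomized reductions, it is W[2]-hard to distinguish samples that fit a DA with $O(k)$ transitions from samples on which all DAs with $N^{1-\varepsilon}$ states are barely better than guessing.

Section 2 gives the definitions and the results that we cite. Section 3 treats exact learning. Section 4 proves the main theorem on weak learning, and derives an equivalence between the exact and weak problems. Section 5 gives the matching algorithm. We close with related work and open problems.

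## 2. Background on Delay Automata and Learning

### 2.1. Delay automata

We write a *timed string* as a sequence of *letters* $(e,d)$, where $e$ is an event and $d\ge0$ is the delay since the previous event. A *sample* is a list of nonempty timed strings, each labeled positive or negative. Its size $N$ is its total number of letters. We write $[n]=\{1,\dots,n\}$.

**Definition 2.1** *A* delay automaton *is a finite automaton in which every transition carries an event and an interval, its* guard. *Transitions with the same source and event have disjoint guards. On a letter $(e,d)$ the automaton takes the $e$-transition whose guard contains $d$, and rejects if there is none. It accepts if it ends in a final state.*

A DA is *consistent* with a sample if it accepts the positive strings and rejects the negative ones. The *size* of an automaton is its total number of states, events and transitions.

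### 2.2. Learning from random examples

Our lower bounds allow hypotheses that are more general than DAs.

**Definition 2.2** *A* classifier with $s$ bits of memory *is a deterministic program that reads a string from left to right, keeps only $s$ bits between consecutive letters, and then outputs a label.*

**Definition 2.3** *A* learner *for a class of DAs is given $L$. It draws independent examples from an unknown distribution on strings with at most $L$ letters and integer delays at most $L$. These are labeled by an unknown target from the class. The learner has* advantage *$\zeta$ if, for every target and distribution, with probability at least $2/3$ it outputs a classifier of accuracy at least $1/2+\zeta$.*

The time bound of a learner must also bound the time its classifier spends on one such string, so it is at least $L$. The restriction on delays only strengthens our lower bounds. Our algorithms merely compare delays and do not need it.

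A DA with $K$ states is a classifier with $\lceil\log_2(K+1)\rceil$ bits. A deterministic timed automaton with $c$ clocks needs $O(c\log L)$ further bits, since its clock values are integers at most $L^2$.

### 2.3. Assumptions and tools

SETH (Impagliazzo & Paturi, 2001) says that there is no $\varepsilon>0$ such that, for every fixed clause width, satisfiability of CNF formulas with $v$ variables can be decided in time $O(2^{(1-\varepsilon)v})$. Randomized SETH says the same of bounded-error algorithms.

An *FPT* algorithm runs in time $f(k)$ times a fixed polynomial, where $k$ is the parameter and $f$ is computable. Deciding whether a graph has a dominating set of size $k$ is W[2]-complete. Deciding whether a Boolean formula has a satisfying assignment with exactly $k$ true variables is W[SAT]-complete (Downey & Fellows, 2013).

We use four published results.

**Permutation programs** (Spira, 1971; Barrington, 1989). A Boolean formula can be converted in polynomial time into a list of instructions, each applying one of two permutations of five points according to one variable. The product is a 5-cycle if the formula is true, and the identity otherwise.

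**Linearity testing** (Blum et al., 1993; see Goldreich, 2017, Chapter 2). Let $f$ be a map between finite abelian groups, and suppose $f(a)+f(a')\ne f(a+a')$ with probability $\eta$ for independent uniform $a,a'$. Then $f$ differs from some homomorphism on at most a fraction $6\eta$ of its domain.

**Parallel repetition** (Rao, 2011; Dinur & Steurer, 2014, Corollary 1.2). In a *projection game*, two players who cannot communicate each answer one of a random pair of questions. Given the questions and the first answer, at most one second answer wins. If the best winning probability is at most $1-\eta$, then the best probability of winning all of $M$ independent copies played at once is at most $(1-\eta^2/16)^M$.

**Generalization** (Blumer et al., 1989). Let the target lie in a class of VC dimension $d\ge1$. With probability at least $0.9$, every member consistent with $O((d/\varepsilon)\log(2/\varepsilon))$ random examples has error at most $\varepsilon$.

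## 3. The Complexity of Learning a Few Delay Guards

**Definition 3.1** *A* guarding *of a nondeterministic finite automaton (NFA) gives each transition an interval, possibly empty, so that the intervals of transitions with the same source and event partition $[0,\infty)$. The* delay guard learning problem *asks for a guarding of a given NFA that is consistent with a given sample. A source and event with $r\ge1$ transitions contribute $r-1$* cut points. *We write $k$ for the total number of cut points.*

Parallel transitions are allowed, although our hard NFAs have none. The hardness results of this section also hold if guards may leave gaps. They use only positive strings, and closing a gap preserves acceptance.

Guardings have a simple *normal form* on a sample. Replace its distinct delays by their ranks $1,\dots,n-1$. Order the transitions for each source and event, which can be done in at most $(k+1)!$ ways. Choose $z\in[n]^k$, with one coordinate per cut point. In state $p$, the letter $(e,i)$ then takes the transition in position
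$$1+\#\{\text{cut points } j \text{ of } (p,e) : z_j\le i\}.$$
Every such choice is realized by a guarding, and every guarding acts on the sample in this way.

Our hard instances come from one family.

**Definition 3.2** *The NFA $\mathcal U_{q,k}$ has states $0,\dots,q-1$, start state $0$ and final state $1$. For every map from states to states, it has an event that applies this map. It also has events $\mathsf{cut}_1,\dots,\mathsf{cut}_k$, which lead from $0$ to either $0$ or $1$ and fix all other states.*

This NFA has $k$ cut points. For $z\in[n]^k$, let $\mathcal U_{q,k}(z)$ be the guarding in which $\mathsf{cut}_j$ leads from $0$ to $1$ exactly on delays at least $z_j$. Events that apply maps are always written with delay $0$.

For states $p\ne p'$, choose a permutation $\pi$ with $\pi(p)=0$ and $\pi(p')=1$, and put
$$\mathrm{move}_{j,i}(p,p')=\pi\;(\mathsf{cut}_j,i)\;\pi^{-1}.$$
In $\mathcal U_{q,k}(z)$, this string sends $p$ to $p'$ if $z_j\le i$, and changes nothing else.

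Now reserve a state $*$ different from $p$ and $p'$. Let $\mathrm{swap}_{j,i}(p,p')$ consist of $\mathrm{move}_{j,i}(p,*)$, then $\mathrm{move}_{j,i}(p',p)$, then the map that sends $*$ to $p'$ and fixes the other states. On the states other than $*$, it exchanges $p$ and $p'$ if $z_j\le i$, and is the identity otherwise.

**Theorem 1** *Restrict the delay guard learning problem to the NFAs $\mathcal U_{3,k}$ and to samples of positive strings. It is NP-complete, and W[2]-hard with parameter $k$. Under SETH, it has no $O(N^{k-\varepsilon})$ algorithm for any fixed $k\ge2$ and $\varepsilon>0$.*

The idea is that a cut point stores $\log n$ bits, and a string of length $O(n)$ can test any property of them.

**Proof** Membership in NP follows from the normal form. We reduce from *box avoidance*, a restatement of the $k$-orthogonal vectors problem. Its input is a list of $m$ boxes $C_1\times\dots\times C_k$, with arbitrary sets $C_j\subseteq[n]$. It asks for a point $z\in[n]^k$ outside all of them.

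For each $j$ we include two *calibration strings*. One is $(\mathsf{cut}_j,n)$. The other is $(\mathsf{cut}_j,0)$ followed by the transposition of $0$ and $1$. A guarding accepts all of these exactly when it acts on the delays $0,\dots,n$ as some $\mathcal U_{3,k}(z)$ does.

For each box we include one more string, with a block for each $j\in[k]$. For $i=n,n-1,\dots,1$, the block contains $\mathrm{move}_{j,i}(0,1)$ if $i\notin C_j$, and $\mathrm{move}_{j,i}(1,0)$ otherwise. It ends with the map that sends $1$ to $2$ and fixes $0$ and $2$.

The last move whose condition holds is the one with $i=z_j$. So the block takes $0$ to $2$ if $z_j\notin C_j$, and takes $0$ to $0$ otherwise. It fixes $2$. After the last block we transpose $1$ and $2$. The string is then accepted exactly when $z$ avoids the box. The sample has size $O(kmn)$.

It remains to recall why box avoidance is hard (Williams, 2005; Pătraşcu & Williams, 2010). Given a CNF formula with $v$ variables and $m$ clauses, split the variables into $k$ groups, adding dummy variables if necessary. Identify the assignments to each group with $[n]$, where $n=2^{\lceil v/k\rceil}$. The assignments that falsify a clause form a box. An $O(N^{k-\varepsilon})$ algorithm would therefore decide satisfiability in time $2^{(1-\varepsilon/k)v}\,\mathrm{poly}(m,v)$. Taking $k=v$ gives NP-hardness.

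For W[2]-hardness, take a graph on $[n]$. For each vertex, use the box of $k$-tuples that fail to dominate it. □

With three more states we obtain the exact parameterized complexity.

**Theorem 2** *For every fixed $q\ge6$, the delay guard learning problem for NFAs with $q$ states is W[SAT]-complete with parameter $k$.*

**Proof** Take a formula in the variables $X_1,\dots,X_n$. Replace $X_i$ by $\bigvee_j[z_j=i]$, and add the condition that the $z_j$ are distinct. Since $[z_j=i]$ equals $[z_j\le i]\wedge\neg[z_j\le i-1]$, this gives a polynomial-size formula $\Psi$ in the atoms $[z_j\le i]$. Some $z\in[n]^k$ satisfies $\Psi$ exactly when the original formula has a satisfying assignment of weight $k$.

Convert $\Psi$ into a permutation program on the states $0,\dots,4$. Each instruction is a fixed permutation followed by at most four conditional transpositions. We write these as swaps with $*=5$. Append the map that fixes $0$ and sends every other state to $1$. The resulting string is accepted by $\mathcal U_{q,k}(z)$ exactly when $z$ satisfies $\Psi$. Together with the calibration strings, it proves hardness.

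For membership, fix the orders in the normal form. Whether a letter leads from $p$ to $p'$ is a function of $k$ atoms, and so has a formula whose size depends only on $k$. Split a string of length $\ell$ in half, take a disjunction over the middle state, and recurse. This expresses acceptance with $O((2q)^{\lceil\log_2\ell\rceil})$ such formulas, which is polynomial in $\ell$.

Require the correct label for every string, and take the disjunction over all orders. Replace each atom $[z_j\le i]$ by $\bigvee_{i'\le i}Y_{j,i'}$, for new variables $Y_{j,i'}$, and require $\bigvee_iY_{j,i}$ for every $j$. Satisfying assignments of weight $k$ now describe exactly the vectors $z$ of consistent guardings. □

## 4. The Complexity of Weakly Learning Delay Guards

The samples above are easy to fit once the automaton may be changed, because all their strings are positive. Our main theorem removes this dependence on the form of the output.

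**Theorem 3** *Assume randomized SETH, and fix $k\ge2$, $b\ge0$ and $0\le\gamma<1$. Suppose that a learner for the guardings of $\mathcal U_{4,k}$ runs in time $O(L^a)$, has advantage $\Omega(L^{-b})$, and outputs classifiers with $O(L^\gamma\log L)$ bits of memory. Then*
$$a+2b\ \ge\ (1-\gamma)k.$$
*In particular, no learner that outputs DAs, of any size, has constant advantage in time $O(L^{k-\varepsilon})$ for any $\varepsilon>0$. Both statements also hold for the class of DAs with three states, one event and $3(k+2)$ transitions.*

The proof has three steps. First, we turn box avoidance into a very large system of linear equations over $\mathbb F_3$, which is either solvable or far from solvable. Second, we split random combinations of the equations into three masked parts, and show that a small memory cannot correlate the parts unless there is a solution. Third, we write the parts as timed strings. We work with a generalization of box avoidance, which is needed again in Section 4.4.

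### 4.1. A robust system of equations

For a tuple $x=(x_1,\dots,x_k)$ of vectors in $\mathbb F_3^n$ and a point $z\in[n]^k$, put
$$x(z)=\prod_{j=1}^k x_j(z_j).$$
Tuples are added and multiplied entry by entry, so $(cx)(z)=c(z)x(z)$. The all-ones tuple is $\mathbf 1$. For $J\subseteq[k]$, the tuple $x_J$ keeps the vectors $x_j$ with $j\in J$ and has zero vectors elsewhere.

**Definition 4.1** *A* product system *has a set $V$ of indices, a distinguished index $v_0$, and* rules *of the form*
$$\sum_i c_i(z)\,\xi_{v_i}=0,$$
*where the $c_i$ are tuples and $v_i\in V$. A* solution *is a pair $z\in[n]^k$, $\xi\in\mathbb F_3^V$ that has $\xi_{v_0}=1$ and satisfies all rules.*

Let $\mu$ be the total number of indices and rules, and let $r\ge1$ bound the number of terms in a rule. Throughout, $k\ge2$, and constants may depend computably on $k$ and $r$. Box avoidance is the case $V=\{v_0\}$, with one rule $c(z)\xi_{v_0}=0$ per box, where $c$ consists of the indicator vectors of $C_1,\dots,C_k$.

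An *item* is a pair $(v,x)$ of an index and a tuple. Its *value* under a solution is $\xi_v\,x(z)$. For a function $F$ from items to $\mathbb F_3$, define
$$\partial F(v,x;u)=\sum_{J\subseteq[k]}(-1)^{k-|J|}F(v,u+x_J).$$
If $F(v,\cdot)$ is $k$-linear, then taking the difference in one argument at a time gives $\partial F(v,x;u)=F(v,x)$.

We use the following families of random linear equations in $F$. The tuples $x$ and $u$ are uniform and independent.

1. For each $v\in V$ and $j\in[k]$: $F(v,x)+F(v,x')=F(v,x'')$. Here $x'$ replaces $x_j$ by a fresh uniform vector $x_j'$, and $x''$ replaces it by $x_j+x_j'$.
2. For each rule: $\sum_i\partial F(v_i,c_ix;u)=0$.
3. $\partial F(v_0,\mathbf 1;u)=1$.

There are at most $(k+1)\mu$ families, and each equation involves at most $B=r2^k$ items. The item values under any solution satisfy all the equations.

**Lemma 4** *There is $\delta=\delta(k,r)>0$ such that, if some $F$ violates each family with probability at most $\delta$, then the product system has a solution.*

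**Proof** A nonzero $j$-linear form over $\mathbb F_3$ is nonzero at a uniform point with probability at least $(2/3)^j$. This follows by fixing one argument at a time.

For $G:(\mathbb F_3^n)^j\to\mathbb F_3$, let $\mathrm{err}(G)$ be the sum of the failure probabilities of its $j$ additivity tests, as in the first type of equation. We claim that $G$ differs from some $j$-linear form on at most a fraction $K_j\,\mathrm{err}(G)$ of the points, where $K_j$ depends only on $j$. For $j=0$, take $K_0=0$.

For $j\ge1$, let $T_a$ be a $(j-1)$-linear form closest to $G(\cdot,a)$. By induction, their average distance $\Delta$ is at most $K_{j-1}\,\mathrm{err}(G)$. For uniform $a,a'$, the form $T_a+T_{a'}-T_{a+a'}$ is nonzero at a uniform point with probability at most $\mathrm{err}(G)+3\Delta$. Hence
$$\Pr_{a,a'}[T_a+T_{a'}\ne T_{a+a'}]\le(3/2)^{j-1}(\mathrm{err}(G)+3\Delta).$$
Apply linearity testing to the map $a\mapsto T_a$. An additive map between $\mathbb F_3$-spaces is linear, so the resulting homomorphism defines a $j$-linear form. This proves the claim with
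$$K_j=K_{j-1}+6(3/2)^{j-1}(1+3K_{j-1}).$$

Thus each $F(v,\cdot)$ is within distance $kK_k\delta$ of a $k$-linear form $T_v$. Choose $\delta$ so that $\delta+BkK_k\delta<(2/3)^k$. Every tuple queried in the second and third types of equation is uniformly distributed. So, for each rule, the $k$-linear form $x\mapsto\sum_iT_{v_i}(c_ix)$ is nonzero with probability below $(2/3)^k$. It is therefore identically zero. Likewise $T_{v_0}(\mathbf 1)=1$.

Write $T_v(x)=\sum_z t_v(z)\,x(z)$. Comparing coefficients gives $\sum_ic_i(z)\,t_{v_i}(z)=0$ for every rule and every $z$. Since $\sum_zt_{v_0}(z)=1$, some $z$ has $t_{v_0}(z)\ne0$. This $z$, with $\xi_v=t_v(z)/t_{v_0}(z)$, is a solution. □

### 4.2. Hiding a label from a small memory

**Lemma 5** *Given a product system and an integer $s\ge1$, one can sample a label $y\in\{1,-1\}\subset\mathbb F_3$ together with a sequence of exactly $\Lambda=\Theta(s\mu^2)$ items, using $O(n\Lambda)$ operations, so that the following hold.*

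*(a) Under every solution, the values of the items sum to $y$.*

*(b) If there is no solution, then every classifier that reads the items with $s$ bits of memory predicts $y$ with probability at most $1/2+2^{-s}$.*

**Proof** *The game.* Choose a family uniformly and draw an equation from it. Collect terms to write it as
$$\sum_{\iota\in I}\lambda(\iota)F(\iota)=\nu,$$
where $I$ is the set of items that were queried. Some coefficients may be zero. Choose $\iota\in I$ uniformly.

The first player receives $P=(I,\lambda,\nu)$ and answers $\alpha\in\mathbb F_3^I$. The second receives $\iota$ and answers $\beta\in\mathbb F_3$. They win if $\langle\alpha,\lambda\rangle=\nu$ and $\alpha(\iota)=\beta$. This is a projection game.

A deterministic strategy of the second player is a function $F$. If $F$ violates the drawn equation, the players lose with probability at least $1/B$. So if there is no solution, Lemma 4 shows that they lose with probability at least $\eta=\delta/((k+1)\mu B)$. Put
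$$M=\lceil16(6s+2)/\eta^2\rceil.$$
By parallel repetition, they then win all of $M$ copies with probability at most $2^{-6s-2}$.

*The examples.* Draw independent question pairs $(P_t,\iota_t)$ for $t\in[M]$, where $P_t=(I_t,\lambda_t,\nu_t)$. Draw $\rho_t\in\mathbb F_3^{I_t}$ and $\sigma_t,\tau_t,\kappa\in\mathbb F_3$ uniformly and independently. With $\chi_t\in\mathbb F_3^{I_t}$ the unit vector at $\iota_t$, set
$$\rho'_t=\tau_t\lambda_t-\rho_t-\sigma_t\chi_t,\qquad y=\kappa+\sum_t\tau_t\nu_t.$$

To multiply an item $(v,x)$ by a scalar, we multiply $x_1$ by it. This multiplies the value by the same scalar. The sequence has three parts, each listed in a fixed order:

1. the items $\rho_t(\iota)\cdot\iota$, for $t\in[M]$ and $\iota\in I_t$;
2. the items $\sigma_t\cdot\iota_t$, for $t\in[M]$, and the item $\kappa\cdot(v_0,\mathbf 1)$;
3. the items $\rho_t'(\iota)\cdot\iota$, for $t\in[M]$ and $\iota\in I_t$.

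Pad the first and third parts to length $MB$ with items whose tuple is zero. Then $\Lambda=2MB+M+1$.

Our distribution is this experiment conditioned on $y\ne0$. To sample it, choose $y$ uniformly from $\{1,-1\}$ and solve for $\kappa$. Under a solution, the items belonging to copy $t$ have total value $\tau_t\nu_t$. This proves (a).

*The correlation bound.* Suppose that there is no solution. Expectations now refer to the unconditioned experiment. Let $\omega=\exp(2\pi\mathrm i/3)$, and let $P,\iota,\rho,\sigma,\rho'$ denote the full $M$-tuples. Boolean functions of the three parts can be written as $f_P(\rho)$, $g_\iota(\sigma,\kappa)$ and $h_P(\rho')$. Consider
$$\Gamma=\mathbb E\big[f_P(\rho)\,g_\iota(\sigma,\kappa)\,h_P(\rho')\,\omega^{-y}\big].$$

Expand $f_P$, the function $\sigma\mapsto\mathbb E_\kappa[g_\iota(\sigma,\kappa)\omega^{-\kappa}]$, and $h_P$ in characters. Call the coefficients $\hat f_P(\alpha)$, $\hat g_\iota(\beta)$ and $\hat h_P(\alpha')$. All three functions are bounded by $1$ in absolute value. By Parseval's identity, the squared moduli of the coefficients of each sum to at most $1$.

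In the term indexed by $(\alpha,\beta,\alpha')$, the exponent of $\omega$ is
$$\sum_t\Big(\langle\alpha_t-\alpha'_t,\rho_t\rangle+\sigma_t\big(\beta_t-\alpha'_t(\iota_t)\big)+\tau_t\big(\langle\alpha'_t,\lambda_t\rangle-\nu_t\big)\Big).$$
Averaging over $\rho,\sigma,\tau$ removes this term unless $\alpha'=\alpha$ and the answers $(\alpha,\beta)$ win all $M$ copies. Therefore
$$\Gamma=\mathbb E_{P,\iota}\sum_{(\alpha,\beta)\text{ winning}}\hat f_P(\alpha)\,\hat g_\iota(\beta)\,\hat h_P(\alpha).$$
Each $\alpha$ occurs in at most one winning pair, so Cauchy–Schwarz gives
$$|\Gamma|^2\le\mathbb E_{P,\iota}\sum_{(\alpha,\beta)\text{ winning}}|\hat f_P(\alpha)|^2\,|\hat g_\iota(\beta)|^2.$$
Let the players answer $\alpha$ and $\beta$ with probabilities $|\hat f_P(\alpha)|^2$ and $|\hat g_\iota(\beta)|^2$, and arbitrarily with the remaining probability. Their chance of winning is at least the right-hand side. Hence $|\Gamma|\le2^{-3s-1}$.

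*The classifier.* Let $H$ be the indicator that the classifier predicts $1$. Sum over its memory contents after the first and second parts. This writes $H$ as a sum of at most $4^s$ products $fgh$ of the above kind.

In the unconditioned experiment, $y$ is uniform in $\mathbb F_3$. So the accuracy given $y\ne0$ is
$$\tfrac12+\tfrac32\,\mathbb E\big[H\cdot([y=1]-[y=-1])\big]=\tfrac12+\sqrt3\,\operatorname{Im}\mathbb E[H\omega^y].$$
This is at most $\tfrac12+\sqrt3\cdot4^s\cdot2^{-3s-1}\le\tfrac12+2^{-s}$, which proves (b). □

### 4.3. From items to timed strings

An *encoding* for a class of DAs assigns a timed string to every item. All these strings have the same length $\ell\ge n$, have integer delays at most $\ell$, and can be computed with $O(\ell)$ operations. For every solution, some DA in the class must accept a concatenation of these strings exactly when the item values sum to $1$.

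**Lemma 6** *Take an encoding and an integer $s$, and put $L=\Lambda\ell$. Suppose that, at length $L$, a learner for the class has time bound $\Theta_L$ and advantage $\zeta\ge2^{2-s}$. Suppose also that its classifiers have at most $s-\lceil\log_2(\Theta_L+2)\rceil$ bits of memory. Then solvability of the product system can be decided with bounded error in time $O(\Theta_L/\zeta^2)$, up to logarithmic factors.*

**Proof** Run the learner on encoded examples from Lemma 5, with $y=1$ as the positive label. Answer no if it does not return a classifier of the permitted memory within its time bound. Otherwise add a counter that stops the classifier after $\Theta_L$ steps. The result has at most $s$ bits of memory. Test it on $O(1/\zeta^2)$ fresh examples, and answer yes if its observed accuracy is at least $1/2+\zeta/2$.

If there is a solution, the examples are labeled by a target in the class. The true accuracy is then at least $1/2+\zeta$ with probability at least $2/3$. If there is none, the true accuracy is always at most $1/2+\zeta/4$. By Hoeffding's inequality, the test separates these two accuracies with probability $0.99$. □

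**Proof of Theorem 3** We first give an encoding for box avoidance. In $\mathcal U_{4,k}(z)$, regard the states $0,1,2$ as a counter in $\mathbb F_3$, and put $*=3$. One of the events, $\mathsf{inc}$, adds $1$ to the counter. The string $\mathsf{neg}_{j,i}=\mathrm{swap}_{j,i}(1,2)$ negates the counter exactly when $z_j\le i$.

Let $x$ be a tuple with all entries in $\{1,-1\}$, and set $x_j(n+1)=1$. Let $w$ be the concatenation of all $\mathsf{neg}_{j,i}$ with $x_j(i)\ne x_j(i+1)$. It multiplies the counter by
$$\prod_j\prod_{i=z_j}^{n}x_j(i)\,x_j(i+1)=x(z).$$
Since $x(z)^2=1$, the string $w\;\mathsf{inc}\;w$ adds $x(z)$ to the counter.

Every element of $\mathbb F_3$ is a sum of two signs. So for a general tuple $x$, we can write each $x_j$ as a sum of two sign vectors and expand the product. The resulting $2^k$ strings together add $x(z)$. Call their concatenation $\mathrm{add}(x)$, and pad it with identity events to a common length $\ell=\Theta(n)$ with $\ell\ge(k+1)n$. Since the start state is $0$ and the final state is $1$, this is an encoding.

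The same operations are available with three states and one event. Put $\theta_j=jn+z_j$. A delay in $[0,1)$ adds $1$ to the counter, and a delay $d\ge1$ negates it once for each $\theta_j\le d$. This DA has $3(k+2)$ transitions. Delay $0$ implements $\mathsf{inc}$, delay $1$ is the identity, and the two delays $jn$ and $jn+i$ together implement $\mathsf{neg}_{j,i}$.

Now suppose that $a+2b<(1-\gamma)k$. Choose $c>\gamma/(1-\gamma)$ with $(1+c)(a+2b)<k$. Take a CNF formula of fixed width with $v$ variables, and form the box avoidance instance of Theorem 1. It has $n=2^{\lceil v/k\rceil}$ and $m=n^{o(1)}$.

With $s=\lceil n^c\rceil$ we get $L=n^{1+c+o(1)}$. Since $\gamma(1+c)<c$, the conditions of Lemma 6 hold for large $n$. Satisfiability is thus decided in time
$$n^{(1+c)(a+2b)+o(1)}=O\big(2^{(1-\varepsilon')v}\big),$$
where $\varepsilon'>0$ does not depend on the clause width. This contradicts randomized SETH.

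Finally, a DA produced in polynomial time has $O(\log L)$ bits of memory. After its guards are sorted, it processes each letter with $O(\log L)$ comparisons. The statement about DAs is therefore the case $b=\gamma=0$. □

The same examples give hard finite samples.

**Corollary 7** *Fix $0<\varepsilon<1$. Under randomized FPT reductions, it is W[2]-hard in $k$ to distinguish the following two kinds of samples of size $N$:*

- *some guarding of $\mathcal U_{4,k}$ is consistent with the sample;*
- *every DA with at most $N^{1-\varepsilon}$ states labels at most a fraction $1/2+N^{-\varepsilon/4}$ of the strings correctly.*

*The same holds with a three-state, one-event DA with $3(k+2)$ transitions in the first case.*

**Proof** Start from box avoidance. By duplicating an element of $[n]$, we may assume that $n\ge m$ and that $n$ is large in terms of $k$ and $\varepsilon$. Take $s=n$, so that $L=O(n^4)$. Draw $R=L^{\lceil5/\varepsilon\rceil}$ encoded examples, keeping repetitions. Then $N=RL$ and $L\le N^{\varepsilon/5}$. A solution always gives the first case.

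Suppose that there is no solution. By Lemma 5, each DA with at most $N^{1-\varepsilon}$ states has true accuracy at most $1/2+2^{-n}\le1/2+N^{-\varepsilon/4}/2$. By Hoeffding's inequality, it violates the second case with probability at most $\exp(-N^{1-7\varepsilon/10}/2)$.

On integer delays up to $L$, these DAs have only $\exp(O(N^{1-4\varepsilon/5}\log N))$ choices of transition table and final states. A union bound gives the second case with probability $1-o(1)$. □

### 4.4. Weak learning is equivalent to exact learning

For FPT running times, we can identify the weakest assumption that makes weak learning hard.

**Theorem 8** *The following are equivalent, where $f$ stands for some computable function.*

1. *The delay guard learning problem has a randomized FPT algorithm, with the size of the NFA as parameter.*
2. *DAs of size $D$ can be learned to error $\varepsilon$, by DAs of size $O(D^2)$, in time $f(D)\,\mathrm{poly}(L,1/\varepsilon)$.*
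3. *For some constants $a$, $b$ and $0\le\gamma<1$, DAs of size $D$ have a learner with time $f(D)L^a$ and advantage $L^{-b}/f(D)$, whose classifiers have $f(D)L^\gamma$ bits of memory.*

*Each of them implies that all problems in W[SAT] have randomized FPT algorithms.*

The new implication is from 3 to 1. Its proof expresses the computations on a sample as a product system.

**Proof** Assume 1. Add a rejecting sink to the target to fill all gaps between guards. The target is then a guarding of an NFA of size $D'=O(D^2)$. By the normal form, such automata label any $R$ strings in at most $g(D)(RL+1)^{D'}$ ways, for a computable $g$. Their VC dimension is thus at most $g'(D)\log(L+1)$, for a computable $g'$. Draw enough examples for generalization, and solve the guard learning problem for every NFA of size at most $D'$. This gives 2, and 2 implies 3.

Assume 3, and take an NFA with state set $Q$ and start state $q_0$, together with a sample. Add a rejecting sink so that no run blocks. Pass to the normal form, adding unused coordinates if $k<2$, and treat each choice of orders separately. In the rest of this proof, constants may depend computably on the size of the NFA.

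For $J\subseteq[k]$, the function
$$c_{J,i}(z)=\prod_{j\in J}[z_j\le i]\prod_{j\notin J}[z_j>i]$$
is given by a tuple. Use the index $v_0$, and an index $(w,t,p)$ for every sample string $w$, position $0\le t\le|w|$ and state $p$. The rules are
$$\xi_{w,0,p}=[p=q_0]\,\xi_{v_0},\qquad \xi_{w,t,p'}=\sum_{(p,J)}c_{J,i}(z)\,\xi_{w,t-1,p}\quad(t\ge1).$$
Here $(e,i)$ is letter $t$ of $w$. The sum ranges over the pairs $(p,J)$ for which this letter leads from $p$ to $p'$ when $\{j:z_j\le i\}=J$. We also require $\xi_{w,|w|,p}=0$ whenever ending in $p$ would mislabel $w$.

Given $z$ and $\xi_{v_0}=1$, the displayed rules force $\xi_{w,t,p}$ to indicate whether the run on $w$ is in state $p$ after $t$ letters. Solutions therefore correspond to consistent choices of $z$. We have $r\le1+2^k|Q|$ and $\mu=O(N)$.

For the encoding, use a target with states $Q\times\mathbb F_3$ that starts in $(q_0,0)$ and accepts when the counter is $1$. The original events act on the first component as $z$ prescribes. Further events do the following:

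- reset the first component to $q_0$;
- negate the counter if the delay is at least $z_j$ (one event for each $j$);
- add $1$ to the counter ($\mathsf{inc}$);
- add $1$ to the counter if the first component is $p$ ($\mathsf{inc}_p$).

The size of this target is bounded in terms of the size of the NFA.

Encode $(v_0,x)$ by $\mathrm{add}(x)$. Encode $((w,t,p),x)$ by a reset, the first $t$ letters of $w$, and $\mathrm{add}(x)$ with $\mathsf{inc}_p$ in place of $\mathsf{inc}$. If the run is in $p$, this adds $x(z)$. Otherwise the negations cancel, and it adds $0$. Pad with resets to a common length $\ell=O(N)$ with $\ell\ge n$.

Now $L=O(sN^3)$. Let $s$ be a sufficiently large constant times $N^{\lceil4/(1-\gamma)\rceil}$. Then Lemma 6 applies, and decides solvability in randomized FPT time. To find $z$, fix its coordinates one at a time by adding rules $[z_j\ne i]\,\xi_{v_0}=0$. This takes at most $kn$ further decisions, each repeated to reduce its error. This proves 1.

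The last statement follows from the proof of Theorem 2, since $\mathcal U_{6,k}$ has size $O(k)$. □

## 5. A Matching Learning Algorithm

Testing every vector $z$ against the whole sample takes time $O(N^{k+1})$. We save almost a factor $N$ by sweeping the last cut point.

Add a rejecting sink, so that under a guarding every letter defines a map on states. Store each sample string in a balanced binary tree. The leaves hold the maps of its letters, and each inner node holds the composition of its children. The root then determines whether the string is labeled correctly.

**Algorithm 1** Sweeping a cut point

**Require:** An NFA with $k\ge1$ cut points, and a sample.
**Ensure:** A consistent guarding is returned if one exists.

```
Replace the delays by their ranks 1, ..., n-1.
for all orders of the transitions and all z[1], ..., z[k-1] in [n] do
  Set z[k] = 1, build the trees, and count the mislabeled strings.
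  for i = 1, ..., n do
    if no string is mislabeled then return the current guarding
    if i < n then
      Set z[k] = i+1.
      Update the leaves with delay i, their ancestors, and the count.
    end if
  end for
end for
return false
```

**Theorem 9** *For every fixed NFA with $k\ge1$ cut points, the delay guard learning problem can be solved in time $O(N^k\log N)$, with unit-cost comparison of delays. Its guardings can be learned to any constant positive error in time $O(L^k\log^{k+1}L)$.*

**Proof** Raising $z_k$ from $i$ to $i+1$ affects only letters with delay $i$. So Algorithm 1 correctly examines every guarding in normal form. During one sweep each leaf is updated once, at cost $O(\log N)$, and there are $O(N^{k-1})$ sweeps.

The guardings label $R$ strings of length at most $L$ in $O((RL+1)^k)$ ways, so their VC dimension is $O(\log L)$. It therefore suffices to run the algorithm on $O(\log L)$ examples. □

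Under their respective hypotheses, Theorem 1 and the case $b=\gamma=0$ of Theorem 3 show that neither exponent can be lowered for $k\ge2$.

## 6. Discussion and Open Problems

Verwer et al. (2006) took the NP-completeness of both problems as a sign that DAs are not much harder to learn than DFAs. For small targets our results give a different picture. DFAs of any fixed size can be identified in linear time. For DAs of fixed size, under randomized SETH, the exponent grows with the number of time constants even for weak learning by arbitrary DAs.

The closest earlier lower bounds concern DFAs and go back to Gold (1978). Consistency is NP-hard already for two states over a growing alphabet (see Fernau et al., 2015). The NP-completeness in Theorem 1 is thus included only to show that it contains the original theorem. Pitt and Warmuth (1993) ruled out approximation within any polynomial of the optimum unless P = NP. Chalermsook et al. (2014) proved it NP-hard to distinguish $N^\varepsilon$ from $N^{1-\varepsilon}$ states, and Dumitru et al. (2026) proved hardness for prefix-closed samples. Corollary 7 reaches the same bound $N^{1-\varepsilon}$ with a target whose whole size is independent of $N$, and it excludes even weak agreement. Its complexity assumption is stronger than P ≠ NP.

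Kearns and Valiant (1994) obtain hardness for all efficiently evaluable hypotheses, using cryptographic assumptions and growing targets. Brand et al. (2023) relate parameterized proper learning to consistency checking. Theorem 8 extends that relation, for DAs, to weak learning with much more general hypotheses.

Several ingredients of our proofs are borrowed. Storing $k\log n$ bits in $k$ choices is due to Abrahamson et al. (1995). Conjugating an increment by sign changes comes from width-three permutation programs (Barrington, 1985). Lemma 4 follows the pattern of multilinearity testing and self-correction in Babai et al. (1991) and Arora et al. (1998). The Fourier decoding in Lemma 5 follows Håstad (2001) and its Hadamard-code version in Khot (2001). Here these tools produce timed strings whose length is nearly linear in the range of a single cut point, and this is what preserves the exponent $k$.

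Three questions remain. We do not know the optimal exponent for NFAs with two states. Theorem 3 does not cover nondeterministic hypotheses of arbitrary polynomial size, or classifiers that can store the whole string. Finally, we do not know whether its factor $1-\gamma$ is necessary.
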